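# The Limits of Non-parametric Estimation in Generalized Second Price Auctions with Asymmetric or Dependent Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a valuation density and a reserve price can be learned from $n$ equilibrium bid vectors of a generalized second price auction. For a density with $R$ derivatives, Mohri and Muñoz Medina (2015) take the first-price rate $n^{-R/(2R+3)}$ to be the limit. We show that the true limit is faster in their i.i.d. model and can be slower outside it. For independent bidders whose bid distributions differ by at most $\Delta$, the minimax rate is $n^{-R/(2R+1)}+(\Delta^2/n)^{R/(2R+3)}$. For symmetric bidders who may be dependent, it is $n^{-R^2/(2R^2+4R+1)}$. These rates are exact in sup norm once $n$ is replaced by $n/\log n$, and their squares are the minimax regrets for the reserve price. As a consequence, with three independent regular bidders, no algorithm can learn from bids a truthful auction whose revenue is within $o(n^{-2/5})$ of the optimum.

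## 1 INTRODUCTION

In a Generalized Second Price (GSP) auction, advertising slots are awarded in decreasing order of bids, and each winner pays, per click, the bid just below his own. With one slot this is a second-price auction, and bids reveal valuations. With two or more slots, advertisers shade their bids. A seller who wants to set a reserve price must therefore work back from bids to valuations.

The equilibria of the GSP auction were first studied under full information by Edelman et al. (2007) and Varian (2007). Gomes and Sweeney (2014) characterized the efficient Bayes-Nash equilibrium for i.i.d. valuations, and Sun et al. (2014) added quality scores. In this model the optimal reserve price solves $r=(1-F(r))/f(r)$, where $F$ and $f$ are the distribution and density of the valuations. Mohri and Muñoz Medina (2015) proposed two algorithms for learning it. The first estimates $f$, and they judge it by the lower bound that Guerre et al. (2000) proved for first-price auctions. The second minimizes an empirical loss and has a guarantee of order $\sqrt{\log n/n}$.

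We ask what the best possible rates are, and how they change when either half of the i.i.d. assumption is dropped. For every auction with at least three bidders and two slots, we prove matching upper and lower bounds. The density can be learned in sup norm at rate $\rho(n/\log n)$, and the reserve price with regret $\rho(n)^2$, where $\rho$ is as follows.

| Valuations | $\rho(n)$ | Regret for $R=1$ |
|---|---|---|
| i.i.d. | $n^{-R/(2R+1)}$ | $n^{-2/3}$ |
| independent, asymmetry $\Delta$ | $n^{-R/(2R+1)}+(\Delta^2/n)^{R/(2R+3)}$ | $n^{-2/3}+(\Delta^2/n)^{2/5}$ |
| symmetric, possibly dependent | $n^{-R^2/(2R^2+4R+1)}$ | $n^{-2/7}$ |

The first row is the rate available when valuations are observed. Thus the first-price barrier does not hold in the model for which it was invoked.

Our main results are the other two rows. Asymmetry costs nothing up to $\Delta=n^{-1/(2R+1)}$, and a constant amount of it restores the first-price barrier exactly. Dependence costs more, even when it is too weak to detect. For $R=1$, a regret of order $n^{-1/2}$ is impossible under dependence, and also under independence once $\Delta\gg n^{-1/8}$.

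Section 2 defines the learning problems, and Section 3 relates them to earlier work. Section 4 gives the algorithms and Section 5 the lower bounds. Section 6 works out a three-bidder example and extends the lower bound to arbitrary truthful auctions.

## 2 MODEL

There are $N\ge3$ bidders and $S$ slots, with $2\le S\le N$. The position factors $c_1>\dots>c_S>0$ are known, and we set $c_s=0$ for $s>S$. Bidders are ranked by bid, with no reserve price, and the lowest bidder pays nothing. Ranking by revenue with known, fixed quality scores reduces to this case, by multiplying each valuation and bid by its score.

An *instance* consists of a joint distribution of private valuations and a Bayes-Nash equilibrium in strictly increasing pure strategies, such that the bid vector $(B_1,\dots,B_N)$ has a density on $[0,1]^N$. The learner sees $n$ independent bid vectors, with the bidders' identities.

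Let $G_i$ and $g_i$ be the distribution and density of $B_i$, and let $\xi_i$ be the inverse of the strategy of bidder $i$. The target of estimation is bidder 1. His valuation has distribution $F$, density $f$ and quantile function $Q=\xi_1\circ G_1^{-1}$, so that $f(Q(u))=1/Q'(u)$.

Fix an integer $R\ge1$, a constant $L$, and non-degenerate compact intervals $U,U^+\subset(0,1)$, with $U$ in the interior of $U^+$. Let $J=G_1^{-1}(U^+)$.

**Assumption 1.** *Valuations lie in $[0,L]$. On $U^+$, the function $Q$ has $R+1$ continuous derivatives bounded by $L$, and $Q'\ge1/L$. On $J$, every $g_j$ is $L$-Lipschitz, $1/L\le g_j\le L$, and $G_j\ge1/L$.*

The condition on $Q$ says that $f$ has $R$ bounded derivatives and is bounded away from zero on the range of interest. The condition on the bids ensures that bidder 1 faces competition there. We study two classes of instances satisfying Assumption 1.

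1. In $\mathcal I(\Delta)$, for $\Delta\in[0,1]$, valuations are independent and $\max_{j,k}\|G_j-G_k\|_\infty\le\Delta$. The i.i.d. model corresponds to $\Delta=0$.
2. In $\mathcal E$, valuations are exchangeable and the equilibrium is symmetric. The copula density $\kappa$, that is, the density of $(G_1(B_1),\dots,G_N(B_N))$, satisfies $1/L\le\kappa\le L$. Its partial derivatives up to order $R$ are continuous and bounded by $L$.

The reserve price to be learned is the maximizer $r^*$ of $r(1-F(r))$. The regret of a price $r\ge0$ is
$$\operatorname{Reg}(r)=r^*(1-F(r^*))-r(1-F(r)).$$
For this problem we also ask that the revenue curve $\Pi(u)=(1-u)Q(u)$ have a proper peak.

**Assumption 2.** *On $U$ we have $(\log\Pi)''\le-1/L$. Outside $U$ we have $\Pi\le\max\Pi-1/L$.*

The minimax risks of a class $\mathcal C$ are
$$\mathfrak D_n(\mathcal C)=\inf_{\hat f}\sup_{\mathcal C}\ \mathbb E\sup_{v\in Q(U)}|\hat f(v)-f(v)|,\qquad \mathfrak R_n(\mathcal C)=\inf_{\hat r}\sup_{\mathcal C}\ \mathbb E\operatorname{Reg}(\hat r),$$
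where the second supremum is restricted to instances satisfying Assumption 2.

The symbols $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ hide constants that depend on $N$, the position factors, $R$, $L$, $U$ and $U^+$. They never depend on $n$ or $\Delta$. We always take $n$ larger than such a constant.

Let $u^*=F(r^*)$. Under both assumptions,
$$(u^*-u)\Pi'(u)\gtrsim(u-u^*)^2\ \text{ on }U,\qquad \operatorname{Reg}(r)\asymp\min\{1,(r-r^*)^2\}.\tag{1}$$
The first bound follows from log-concavity, since $\Pi\asymp1$ on $U$. Integrating it bounds the regret from below on $Q(U)$, and elsewhere the regret is at least $1/L$. The upper bound follows from Taylor's theorem and $\operatorname{Reg}\le L$.

## 3 PREVIOUS WORK

Guerre et al. (2000) proved that $(\log n/n)^{R/(2R+3)}$ is the optimal sup-norm rate in symmetric first-price auctions. We borrow their device of perturbing the bid distribution and then finding valuations that rationalize it. Li et al. (2002) extended the estimator to affiliated valuations by smoothing over two bids at once, an idea we also use. Gimenes and Guerre (2022) fit local polynomials in quantile space, as we do. Chawla et al. (2014) study first-price and all-pay position auctions. Cherapanamjeri et al. (2022) study asymmetric single-item auctions with partial observations.

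For the GSP auction, Athey and Nekipelov (2010) recover a valuation as the ratio of marginal cost to marginal clicks. Nekipelov et al. (2015) extend this approach to no-regret bidders. Both give upper bounds for inferring fixed valuations. Kim and Pal (2024) identify and estimate the valuation distribution under incomplete information. In the i.i.d. case the bid density cancels from the first-order condition, as can be seen in the inversion formula of Mohri and Muñoz Medina (2015), and we do not claim this observation. We know of no earlier minimax rates for GSP auctions with asymmetric or dependent bidders.

The $\sqrt{\log n/n}$ bound of Mohri and Muñoz Medina concerns the revenue of a reserve price when the bids are held fixed, so our lower bounds do not contradict it. The maximizer of that revenue need not be $r^*$. For example, with two uniform bidders and position factors $(1,c_2)$, the equilibrium bid is $(1-c_2)v$. If $c_2>1/2$, every bid lies below $r^*=1/2$.

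## 4 LEARNING ALGORITHMS

### 4.1 RECOVERING VALUATIONS FROM TIES

A bidder's outcome changes only when his bid passes that of a rival. Suppose that this rival bids $t$, and let $y$ be the vector of the other $N-2$ bids. Let $K$ be the number of entries of $y$ above $t$. Let $Y$ be the largest remaining entry, or $0$ if there is none. Passing the rival increases clicks and payment by
$$x(t,y)=c_{K+1}-c_{K+2},\qquad p(t,y)=c_{K+1}t-c_{K+2}Y.$$
Let $\mathbf g_{ij}(t,y\mid b)$ be the density of $(B_j,B_{-ij})$ given $B_i=b$, and define
$$X_i(b,t)=\sum_{j\ne i}\int x(t,y)\,\mathbf g_{ij}(t,y\mid b)\,dy,\qquad P_i(b,t)=\sum_{j\ne i}\int p(t,y)\,\mathbf g_{ij}(t,y\mid b)\,dy.$$

**Lemma 1.** *(a) In any instance, $\xi_i(b)X_i(b,b)=P_i(b,b)$ for almost every equilibrium bid $b$ at which $X_i(b,\cdot)$ and $P_i(b,\cdot)$ are continuous.*

*(b) Conversely, take a positive density on $(0,1)^N$. Suppose that, for each $i$, the ratio $P_i(b,t)/X_i(b,t)$ is non-decreasing in $t$, and that $\xi_i(b):=P_i(b,b)/X_i(b,b)$ is continuous and strictly increasing. Then the valuations $\xi_i(B_i)$ and the strategies $\xi_i^{-1}$ form an instance.*

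*Proof.* For fixed distinct rival bids, the utility of a bidder with valuation $v$ is a step function of his own bid. It jumps by $(vx-p)(B_j,B_{-ij})$ at $B_j$. If his equilibrium bid is $b$, his expected utility from bidding $b'$ is therefore a constant plus
$$\int_0^{b'}\big(vX_i(b,t)-P_i(b,t)\big)\,dt.$$
Part (a) is the first-order condition. In part (b), with $v=\xi_i(b)$, the integrand is non-negative for $t<b$ and non-positive for $t>b$. Hence $b$ is a global best response. ∎

For independent bids, $X_i$ and $P_i$ do not depend on $b$. They equal $\sum_{j\ne i}g_jx_{ij}$ and $\sum_{j\ne i}g_jp_{ij}$, where $x_{ij}(t)=\mathbb E\,x(t,B_{-ij})$ and $p_{ij}(t)=\mathbb E\,p(t,B_{-ij})$.

To compute these, split the bidders other than $i,j$ into the set $E$ of those above $t$ and its complement $E^c$. Write $\bar G_E=\prod_{k\in E}(1-G_k)$ and $G_{E^c}=\prod_{k\in E^c}G_k$. Since $p=tx+c_{K+2}(t-Y)$,
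$$\begin{aligned}x_{ij}(t)&=\sum_E(c_{|E|+1}-c_{|E|+2})\,\bar G_E(t)\,G_{E^c}(t),\\ p_{ij}(t)&=t\,x_{ij}(t)+\sum_Ec_{|E|+2}\,\bar G_E(t)\int_0^tG_{E^c}.\end{aligned}\tag{2}$$
The term $E=\emptyset$ shows that $x_{ij}\gtrsim1$ on $J$. The first-order condition becomes
$$\sum_{j\ne i}g_jD_{ij}=0,\qquad\text{where } D_{ij}=p_{ij}-\xi_ix_{ij}.\tag{3}$$

Thus $\xi_1$ is a weighted average of the *thresholds* $\theta_j=p_{1j}/x_{1j}$. The thresholds involve only distribution functions, and the densities enter only through the weights. The influence of the densities is therefore governed by the *spread*
$$\sigma(u)=\max_{j,k\ne1}|\theta_j-\theta_k|\big(G_1^{-1}(u)\big).$$
By (2), we have $\sigma\lesssim\Delta$ on $U$ for every instance in $\mathcal I(\Delta)$.

### 4.2 INDEPENDENT BIDDERS

Both algorithms split the sample in two. To simplify notation, we let each half have size $n$. The first half gives empirical distribution functions $\hat G_k$. For a center $u_0\in U$ and a bandwidth $h$, let
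$$w(u)=\Big(1-\frac{|u-u_0|}h\Big)_+,\qquad \Phi(u)=\Big(\Big(\frac{u-u_0}h\Big)^k\Big)_{k=0}^R.$$
For a bid vector $\mathbf b$ in the second half, write $\hat u_j=\hat G_1(b_j)$.

Let $\hat x_j$ and $\hat p_j$ be obtained by substituting the $\hat G_k$ into the formulas (2) for $x_{1j}$ and $p_{1j}$. The first algorithm returns the polynomial $\hat Q$ of degree at most $R$ that solves the linear system
$$\sum_{\mathbf b}\sum_{j\ne1}w(\hat u_j)\Phi(\hat u_j)\big[\hat p_j(b_j)-\hat x_j(b_j)\hat Q(\hat u_j)\big]=0.\tag{4}$$
If the system is singular, it returns $0$. This is a weighted regression of the rivals' thresholds on the ranks of their bids, and its noise level is the spread. Define
$$\operatorname{err}(u_0)=\sup_{|u-u_0|\le h}\big(|\hat Q-Q|+|\hat Q'-Q'|\big)(u).$$

**Proposition 1.** *Consider an independent instance satisfying Assumption 1. Let $n^{-1/3}\le h\le1/C$ and $1\le z\le\log^2n$. With probability at least $1-Ce^{-z}$,*
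$$\operatorname{err}(u_0)\lesssim h^R+(\sigma(u_0)+h)\sqrt{\frac z{nh^3}}.$$

The proof is in Appendix B. For an effective sample size $m$ and a spread $s$, the two terms are balanced by
$$h_{\mathcal I}(m,s)=\max\big\{m^{-1/(2R+1)},\ (s^2/m)^{1/(2R+3)}\big\}.$$
Checking the two cases shows that this bandwidth satisfies
$$mh^{2R+3}=\max\{s,h\}^2.\tag{5}$$

### 4.3 DEPENDENT BIDDERS

Without independence, (2) is unavailable, and we must use the auctions in which two bids nearly tie. Let $\zeta$ be a Lipschitz kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,R-1$. Set
$$h=h_{\mathcal E}(m)=m^{-R/(2R^2+4R+1)},\qquad \bar h=h^{1+1/R}.$$
These bandwidths satisfy
$$\bar h^R=h^{R+1},\qquad mh^{2R+3}\bar h=1.\tag{6}$$
The second algorithm replaces (4) with
$$\sum_{\mathbf b}\zeta\Big(\frac{\hat u_1-\hat u_2}{\bar h}\Big)w(\hat u_2)\Phi(\hat u_2)\big[p(b_2,b_{-12})-x(b_2,b_{-12})\hat Q(\hat u_2)\big]=0.\tag{7}$$

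**Proposition 2.** *Consider an instance in $\mathcal E$. Let $n/\log n\le m\le n$ and $1\le z\le\log^2n$. With probability at least $1-Ce^{-z}$,*
$$\operatorname{err}(u_0)\lesssim h^R\big(1+\sqrt{zm/n}\big).\tag{8}$$

The proof is in Appendix C.

### 4.4 LEARNING GUARANTEES

Write $h(m)=h_{\mathcal I}(m,\Delta)$ when $\mathcal C=\mathcal I(\Delta)$, and $h(m)=h_{\mathcal E}(m)$ when $\mathcal C=\mathcal E$. The rate in the introduction is $\rho(n)\asymp h(n)^R$.

**Theorem 1.** *For $\mathcal C=\mathcal I(\Delta)$ and for $\mathcal C=\mathcal E$,*
$$\mathfrak D_n(\mathcal C)\lesssim h(n/\log n)^R,\qquad \mathfrak R_n(\mathcal C)\lesssim h(n)^{2R}.$$

*Proof.* By Proposition 1 and (5), the bound (8) holds in both classes with $h=h(m)$. Divide $U$ into closed cells with lengths in $[h,2h]$. Let $\hat Q_k$ be the fit at the center of cell $k$, and let $e_k$ be its error.

*Density.* Take $m=n/\log n$ and $z=3\log n$. By a union bound, $e=\max_ke_k\lesssim h^R$ except with probability $O(n^{-2})$. Given $v$, choose a cell $k$ and a point $\hat u$ in it that minimize $|\hat Q_k(\hat u)-v|$. Set
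$$\hat f(v)=1/\max\{1/L,\hat Q_k'(\hat u)\}.$$
If $v=Q(u)$ with $u\in U$, then $|Q(\hat u)-Q(u)|\le2e$. Hence $|\hat u-u|\lesssim e$ and $|\hat f(v)-f(v)|\lesssim e$. On the exceptional event the error is at most $L$.

*Reserve price.* Take $m=n$, and let $\hat Q$ be the piecewise polynomial formed by the fits. Estimate $\Pi'$ by $(1-u)\hat Q'-\hat Q$ on each cell. Let $\hat u$ be the infimum of the points where this estimate is non-positive, or $\max U$ if there are none. Return $\hat r=\max\{0,\hat Q(\hat u)\}$.

If $\hat u<u^*$, the estimate is non-positive at $\hat u$ or at points arbitrarily close to it. If $\hat u>u^*$, it is positive just to the left of $\hat u$. In either case, (1) gives a cell $k$ containing $\hat u$ with $|\hat u-u^*|\lesssim e_k$.

Let $\bar e_k$ be the largest error of cell $k$ and its neighbors, truncated at $1$. Let $d_k$ be the distance from $u^*$ to cell $k$. Using (1) again,
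$$\operatorname{Reg}(\hat r)\lesssim\sum_k\bar e_k^2\,\mathbf 1\{d_k\le C\bar e_k\}.$$
Integrating (8) gives $\mathbb E\,\bar e_k^4\lesssim h^{4R}$. The boundedly many cells with $d_k\le h$ contribute $O(h^{2R})$ in expectation. The others contribute at most
$$C\sum_{k:\,d_k>h}\frac{\mathbb E\,\bar e_k^4}{d_k^2}\lesssim h^{4R-2}\le h^{2R}.\qquad∎$$

The learner need not know $\Delta$. By Lemma 4 in Appendix A, a third part of the sample estimates $\max_{j,k}\|G_j-G_k\|_\infty$ to within $n^{-1/3}$, except with probability $Ce^{-n^{1/3}/C}$. An error of this size changes $h_{\mathcal I}$ by at most a constant factor.

## 5 LOWER BOUNDS

We now show that Theorem 1 cannot be improved. A GSP auction need not have an efficient equilibrium (Gomes and Sweeney, 2014), so we cannot choose valuation distributions freely. We construct bid distributions instead, and use Lemma 1(b) to verify that each is an exact equilibrium.

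### 5.1 REFERENCE INSTANCES

Call an independent instance *smooth* if its bid densities are positive and continuous on $(0,1]$ and the following holds for some $\tau\in(0,\min J)$. On $[\tau,1]$, each $g_i$ has $R+1$ bounded continuous derivatives, and $g_i$, $G_i$ and $\xi_i'$ are bounded away from zero. Constants in this section may also depend on these bounds.

**Lemma 2.** *For every $N$ and all position factors, there is an i.i.d. instance with a symmetric equilibrium such that $G$ and $\xi$ are infinitely differentiable with positive derivative on $(0,1]$, and $(\log\Pi)''<0$ on $(0,1)$.*

*Proof.* Let $G(b)=b^{1/\gamma}$ with $\gamma\ge1$. Substituting $b=u^\gamma$ in (2) gives $p_{12}/x_{12}=u^\gamma H(u)$, where
$$H(u)=1+\frac{\sum_k\binom{N-2}k\,c_{k+2}\,\frac{\gamma}{\gamma+N-2-k}\,(1-u)^ku^{N-2-k}}{\sum_k\binom{N-2}k(c_{k+1}-c_{k+2})(1-u)^ku^{N-2-k}}.$$
Every term present in the numerator has a positive coefficient in the denominator. After the lowest power of $u$ in the denominator is cancelled, the denominator is a polynomial that is positive on $[0,1]$. The numerator is then a polynomial whose coefficients are bounded uniformly in $\gamma$. Hence the first two derivatives of $\log H$ are bounded by a constant $C$ independent of $\gamma$.

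For $\gamma>C$, the function $Q=u^\gamma H$ satisfies $(\log Q)'\ge\gamma-C>0$ and $(\log\Pi)''\le C-\gamma<0$. Lemma 1(b) completes the proof. ∎

Fix such an instance, and let $u_c\in(0,1)$ maximize its revenue curve. Fix $\tau\in(0,\min J)$ and a non-zero $C^\infty$ function $\chi\ge0$ with compact support in $(\tau,\min J)$.

**Lemma 3.** *There is a constant $\eta>0$ such that, for every $\Delta\in[0,1]$, replacing $G_3$ by $G+\eta\Delta\chi$ gives a smooth instance with $\sigma\asymp\Delta$ on $U$. For $L$ large, it belongs to $\mathcal I(\Delta/2)$, and it satisfies Assumption 2 if $u_c$ is interior to $U$. All bounds are uniform in $\Delta$.*

*Proof.* By (2), each ratio $P_i/X_i$ is unchanged on $(0,\tau]$ and moves by $O(\eta\Delta)$ in $C^{R+1}[\tau,1]$. For small $\eta$, Lemma 1(b) therefore applies and the assumptions are preserved.

On $J$ all the bid distributions coincide, so $x_{12}=x_{13}$. Each integral in $p_{12}$ is at least its counterpart in $p_{13}$. The term $E=\emptyset$ alone gives
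$$p_{12}-p_{13}\ge c_2\,\eta\Delta\int\chi\,G^{N-3}.$$
Thus $\sigma\gtrsim\Delta$. The reverse bound was noted in Section 4.1. ∎

In this instance the bid distributions differ only below the range of interest. We will see that this is enough to slow down estimation throughout that range.

### 5.2 PERTURBATIONS

Let $\alpha>0$ be a small amplitude. The hidden constants in the next definition and the two propositions that follow it do not depend on $\alpha$, $m$ or $u_0$.

**Definition 1.** *Given a reference instance, an $(m,h)$-perturbation at $u_0\in U$ is an instance whose quantile function $\tilde Q=Q+q$ satisfies the following.*

- *(P1) The Kullback-Leibler divergence of its bid distribution from the reference one is $O(\alpha^2/m)$.*
- *(P2) $|q|\lesssim\alpha h^{R+1}$ on $(0,1)$, and $|q^{(k)}|\lesssim\alpha h^{R+1-k}$ on $U^+$ for $k\le R+1$.*
- *(P3) $|q'(u_0)|\gtrsim\alpha h^R$, while $|q'(u)|\lesssim\alpha h^{R+1}$ for $u\in U^+$ with $|u-u_0|\ge Ch$.*

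Throughout, $b_0=G_1^{-1}(u_0)$, and $\psi$ is a fixed $C^\infty$ function supported in $[-1,1]$ with $\psi(0)=0$ and $\psi'(0)=\psi''(0)=1$.

**Proposition 3.** *Take a smooth instance, a point $u_0\in U$ and a number $s\asymp\sigma(u_0)$. Let $h=h_{\mathcal I}(m,s)$. For $\alpha$ small and $m$ large, there is an independent $(m,h)$-perturbation at $u_0$. It satisfies Assumption 1 for $L$ large, and it increases $\max_{j,k}\|G_j-G_k\|_\infty$ by at most $s/2$.*

The proof, in Appendix D, uses two constructions. When the spread is small, we relabel all bids by one increasing map, which preserves symmetry. When it is large, we tilt the bid density of a single rival. The tilt barely moves the thresholds, but it changes their weights in (3), and so it moves the valuation in proportion to the spread.

The next construction changes no marginal bid distribution. It changes only what the other bidders do when two bids nearly tie.

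**Proposition 4.** *Let $h=h_{\mathcal E}(m)$. For $\alpha$ small and $m$, $L$ large, the instance of Lemma 2 has an $(m,h)$-perturbation in $\mathcal E$ at every $u_0\in U$, with the same marginal bid distributions.*

*Proof.* Let $\omega$ be an even $C^\infty$ function supported in $[-1,1]$, with $\omega(0)=1$ and $\int\omega=0$. Define
$$\Psi(b,t)=\psi\Big(\frac{b+t-2b_0}{2h}\Big)\,\omega\Big(\frac{b-t}{\bar h}\Big),$$
$$\tilde{\mathbf g}(\mathbf b)=\prod_kg(b_k)+\alpha h^{R+1}\sum_{i<j}\Psi(b_i,b_j)\prod_{k\ne i,j}\chi'(b_k).\tag{9}$$
The function $\Psi$ is symmetric, is supported in $J^2$, and has integral zero. Since $\int\chi'=0$ and $N\ge3$, each added term vanishes when all coordinates but one are integrated out. The marginals are therefore unchanged.

The added sum is supported in $[\tau,1]^N$, on a set of measure $O(h\bar h)$. By (6), the sum and its partial derivatives up to order $R$ are $O(\alpha)$. Hence $\tilde{\mathbf g}$ is a positive exchangeable density, and its copula density is within $O(\alpha)$ of $1$ in $C^R$. Its chi-square divergence from the reference is $O(\alpha^2h^{2R+2}h\bar h)=O(\alpha^2/m)$, which gives (P1).

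We next compute $\tilde X_1(b,b)$ and $\tilde P_1(b,b)$. By exchangeability it suffices to consider rival 2, so that $b_1=b_2=b$. The sum in (9) has three kinds of terms.

- If $\{i,j\}$ contains exactly one of $1,2$, the term vanishes, because $J$ and the support of $\chi$ are disjoint.
- If it contains neither, the term is non-zero only when $b$ lies in the support of $\chi$ and $b_i,b_j>b$. Then $x$ and $p$ do not depend on $b_i$ or $b_j$, and the term integrates to zero.
- If $\{i,j\}=\{1,2\}$, all other bids lie below $b$. Then $x=c_1-c_2$ and $p=c_1b-c_2\max_ky_k$. Against $\prod_k\chi'(y_k)$, the first integrates to zero. The second integrates to $-c_2\int t\,d(\chi^{N-2})(t)=c_2\int\chi^{N-2}>0$.

Consequently,
$$\tilde\xi(b):=\frac{\tilde P_1(b,b)}{\tilde X_1(b,b)}=\xi(b)+\alpha h^{R+1}\psi\Big(\frac{b-b_0}h\Big)\frac{c_2\int\chi^{N-2}}{g(b)^2\,x_{12}(b)}.$$
This function is strictly increasing. The function $q=(\tilde\xi-\xi)\circ G^{-1}$ satisfies (P2) and (P3), and Assumption 1 follows.

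It remains to rule out non-local deviations. The differences $\tilde X_1-X_1$ and $\tilde P_1-P_1$ vanish unless $b,t>\tau$. If no coordinate of $y$ lies between $t$ and $t'$, then $x(t,y)=x(t',y)$ and $|p(t,y)-p(t',y)|\le c_1|t-t'|$. The remaining vectors $y$ have measure $O(|t-t'|)$. Together with the $C^1$ bound on the added sum, this shows that both differences are $O(\alpha)$ and are $O(\alpha)$-Lipschitz in $t$.

Thus $\tilde P_1(b,t)/\tilde X_1(b,t)$ equals $\xi(t)$ plus an $O(\alpha)$-Lipschitz function of $t$ that vanishes for $t\le\tau$. For small $\alpha$ it is increasing in $t$, and Lemma 1(b) applies. ∎

### 5.3 MAIN RESULT

We use two standard facts (Tsybakov, 2009, Chapter 2).

- *Two-point bound.* Suppose that two sample distributions have divergence at most $1/2$, and that their non-negative losses add up to at least $d$ for every decision. Then one of the two risks is at least $d/4$.
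- *Fano's bound* (Theorem 2.5 there). Suppose that hypotheses $0,\dots,M$, with $M\ge2$, are pairwise $d$-separated in a semi-distance. Suppose also that each has divergence at most $\frac1{10}\log M$ from hypothesis $0$. Then the minimax risk is at least a universal constant times $d$.

**Theorem 2.** *Let $L$ be sufficiently large. For $\mathcal C=\mathcal E$, and for $\mathcal C=\mathcal I(\Delta)$ uniformly in $\Delta\in[0,1]$,*
$$\mathfrak D_n(\mathcal C)\asymp h(n/\log n)^R.$$
*If $u_c$ is interior to $U$, then also*
$$\mathfrak R_n(\mathcal C)\asymp h(n)^{2R}.$$

*Proof.* The upper bounds are Theorem 1. For $\mathcal I(\Delta)$, apply Proposition 3 with $s=\Delta$ to the instance of Lemma 3. For $\mathcal E$, apply Proposition 4. In both cases the reference instance and its perturbations belong to $\mathcal C$. By (P2), for small $\alpha$ the perturbations inherit Assumption 2 from the reference, with $L$ doubled.

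*Density.* Take $m=n/\log n$. Choose $M\asymp1/h$ points $u_k$ in the middle half of $U$, spaced at least $Ch$ apart, and take a perturbation at each. For any one of these perturbations, (P2) gives $|\tilde F(Q(u_k))-u_k|\lesssim\alpha h^{R+1}$ for every $k$. Hence $Q(u_k)\in\tilde Q(U)$, and
$$\frac1{\tilde f(Q(u_k))}-\frac1{f(Q(u_k))}=q'(u_k)+O(\alpha h^{R+1}).$$
By (P3), any two of the $M+1$ densities differ by at least $\alpha h^R/C$ at one of the points $Q(u_k)$. By (P1), the sample divergences are $O(\alpha^2\log n)$, while $\log M\gtrsim\log n$. Fano's bound applies once $\alpha$ is a small enough constant.

*Reserve price.* Take $m=n$ and a single perturbation at $u_0=u^*$. Then
$$|\tilde\Pi'(u^*)|=|(1-u^*)q'(u^*)-q(u^*)|\gtrsim\alpha h^R.$$
Since $\tilde\Pi''$ is bounded on $U$, the two optimal quantiles differ by at least $\alpha h^R/C$. By (P2) and $Q'\ge1/L$,
$$|\tilde r^*-r^*|\gtrsim\alpha h^R.\tag{10}$$
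By (1), the two regrets of any price add up to at least $\alpha^2h^{2R}/C$. The sample divergence is $O(\alpha^2)$, so the two-point bound finishes the proof. ∎

The difficulty is not confined to the instance of Lemma 3. At any smooth instance, Proposition 3 and the two-point bound give a local minimax lower bound of order $h_{\mathcal I}(n,\sigma(u_0))^R$ for estimating $Q'(u_0)$. Proposition 1 attains this order. The first-price rate therefore applies wherever two rivals have different thresholds.

There is also a practical difference between the two failures of the i.i.d. assumption. Asymmetry can be measured from the data before it becomes harmful. In contrast, for $m=n$, a sample from the dependent instance (9) is within total variation $O(\alpha)$ of a sample from an i.i.d. instance. No test can reliably rule it out.

## 6 AN EXAMPLE

Take $N=3$, $S=2$ and $(c_1,c_2)=(1,\frac12)$, the auction that Mohri and Muñoz Medina use to illustrate their convergence theorem. Here $x\equiv\frac12$. Write $I_k(b)=\int_0^bG_k$. In the i.i.d., independent and exchangeable models respectively, Lemma 1 says that $\xi_1(b)-b$ equals
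$$I_1(b),\qquad \frac{g_2I_3+g_3I_2}{g_2+g_3}(b),\qquad \mathbb E\big[(b-B_3)_+\mid B_1=B_2=b\big].$$
The first expression is a plain average. The second requires smoothing over one bid, and the third over two. This accounts for the three rates.

In this auction the lower bound extends from reserve prices to all truthful mechanisms. By a truthful auction we mean a possibly randomized mechanism for the two slots that is dominant-strategy incentive compatible and individually rational on $[0,2]^3$.

**Corollary 1.** *Consider any algorithm that maps $n$ GSP bid vectors to a truthful auction. There is an instance with independent regular valuations on which the expected revenue of its output falls short of the optimum by $\Omega(n^{-2/5})$. The valuation densities are Lipschitz and bounded below on their supports, uniformly in $n$.*

*Proof.* Uniform bids give $Q(u)=u+u^2/2$ and $\Pi''=-1-3u$, so this instance has the properties listed in Lemma 2. Choose $U$ around its peak. Apply Lemma 3 with $\Delta=1$, and then Proposition 3 with $R=1$, $s=1$, $m=n$ and $u_0=u^*$. Here $h=n^{-1/5}$.

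By the proof of Lemma 3 and by (12) in Appendix D, every bidder's quantile function in both instances is within $O(\eta+\alpha)$ of $u+u^2/2$ in $C^2[0,1]$. The densities therefore have the stated properties. Moreover, the virtual valuations $\varphi_i(v)=v-(1-F_i(v))/f_i(v)$ have slopes bounded below by a positive constant.

By Myerson (1981), a truthful auction that gives click rates $a_i(\mathbf v)$ earns at most $\mathbb E\sum_i\varphi_ia_i$. For regular distributions, the optimal revenue is the expectation of the pointwise maximum of this sum.

Let $d=|\tilde r^*-r^*|$, which is $\Omega(n^{-1/5})$ by (10). Consider the profiles with $v_2,v_3\le1/4$ and with $v_1$ in the middle half of the interval between $r^*$ and $\tilde r^*$. On these profiles, bidders 2 and 3 have negative virtual valuations in both instances. The two virtual valuations of bidder 1 have opposite signs and magnitudes $\Omega(d)$.

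The pointwise loss is thus $\Omega(d)(1-a_1)$ in one instance and $\Omega(d)a_1$ in the other. These profiles have volume $\Omega(d)$, and both joint densities are bounded below on them. The two revenue losses therefore add up to $\Omega(d^2)$, and the two-point bound applies. ∎

## 7 CONCLUSION

We found the minimax rates for learning a valuation density and a reserve price from GSP bids. With i.i.d. bidders, the density can be learned as fast from bids as from valuations. With asymmetric bidders, the spread of the rivals' thresholds sets the rate, which moves continuously to that of first-price auctions. With dependent bidders, the rate is slower still.

Our results concern interior quantiles and fully observed bid vectors, and we did not optimize the dependence on $N$ or on the position factors. The dependent instances of Proposition 4 need not be affiliated, and we leave open whether affiliation improves the rate. Under dependence, $r^*$ also need not be the best reserve price for the auction as a whole. Learning that price is a separate problem.

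## A HIGH PROBABILITY BOUNDS

We use Bernstein's inequality in the following form. Take $n$ independent variables, each bounded by $a$ in absolute value and non-zero with probability at most $\mu$. If $1\le z\le n\mu$, then their sum is within $Ca\sqrt{zn\mu}$ of its mean with probability at least $1-2e^{-z}$.

We write $\operatorname{osc}_W$ for the supremum minus the infimum over $W$.

**Lemma 4.** *Let $\hat G$ be the empirical distribution function of $n$ draws from a continuous distribution $G$. Let $W$ be an interval of probability at most $\mu$, and let $1\le z\le n\mu$. With probability at least $1-4e^{-z}$,*
$$\operatorname{osc}_W(\hat G-G)\lesssim\sqrt{z\mu/n}.$$
*For $W=\mathbb R$ this gives $\|\hat G-G\|_\infty\lesssim\sqrt{z/n}$.*

*Proof.* By Bernstein's inequality, the number $\nu$ of draws in $W$ is within $C\sqrt{zn\mu}$ of its mean. In particular, $\nu\lesssim n\mu$. Given $\nu$, these draws are i.i.d. from the conditional distribution on $W$. By the Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990), with probability at least $1-2e^{-z}$, the count of every subinterval is within $C\sqrt{z\nu}$ of its conditional mean. Adding the two errors and dividing by $n$ gives the bound. ∎

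## B PROOF OF PROPOSITION 1

Let $\epsilon=\sqrt{z/n}$, so that $\epsilon=o(h)$. Let $b_0=G_1^{-1}(u_0)$ and $W=G_1^{-1}([u_0-2h,u_0+2h])$. This is a subinterval of $J$ of length $O(h)$. Let $Q_0$ be the Taylor polynomial of $Q$ of degree $R$ at $u_0$.

**First half of the sample.** Call a function *flat* if, on $W$, it is $O(\epsilon)$ and has oscillation $O(\epsilon\sqrt h)$. Sums and products of flat functions are flat. So is the product of a flat function with a bounded function of oscillation $O(h)$.

By Lemma 4, with probability at least $1-Ce^{-z}$, each $\hat G_k-G_k$ is flat and is $O(\epsilon)$ everywhere. We condition on such a first half. The weight $w(\hat G_1(b))$ then vanishes outside $W$.

The error in each integral in (2) is $O(\epsilon)$, with oscillation $O(\epsilon h)$ on $W$. It follows that $\hat x_j-x_{1j}$, $\hat p_j-p_{1j}$ and $Q_0(\hat G_1)-Q_0(G_1)$ are flat. Hence, on $W$,
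$$\hat p_j-\hat x_jQ_0(\hat G_1)=D_{1j}+e_j+O(h^{R+1}),$$
with $e_j$ flat. Since the $g_j$ are Lipschitz, $e=\sum_{j\ne1}g_je_j$ is also flat.

The function $\hat X=\sum_{j\ne1}g_j\hat x_j$ is bounded below on $W$ and has oscillation $O(h)$. Define the constant $\beta=e(b_0)/\hat X(b_0)=O(\epsilon)$ and the residuals
$$r_j=\hat p_j-\hat x_j\big(Q_0(\hat G_1)+\beta\big).$$
The shift $\beta$ removes the main first-stage error, and it does not affect the derivative of the fit. On $W$ we have
$$\Big|\sum_{j\ne1}g_jr_j\Big|\lesssim\epsilon\sqrt h+h^{R+1},\qquad |r_j|\lesssim\sigma(u_0)+h.\tag{11}$$
The first bound follows from (3), because $e-\beta\hat X$ is flat and vanishes at $b_0$. The second holds because $D_{1j}$ is Lipschitz and $\xi_1(b_0)$ is an average of the thresholds.

**Second half of the sample.** Define
$$\Gamma=\frac1{nh}\sum_{\mathbf b}\sum_{j\ne1}\hat x_j(b_j)\,(w\Phi\Phi^\top)(\hat u_j),\qquad Z=\frac1{nh}\sum_{\mathbf b}\sum_{j\ne1}r_j(b_j)\,(w\Phi)(\hat u_j).$$
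When $\Gamma$ is invertible, (4) says that $\hat Q-Q_0-\beta=\Phi^\top\Gamma^{-1}Z$.

The mean of $\Gamma$ is $h^{-1}\int_W\hat X\,(w\Phi\Phi^\top)(\hat G_1)\,db$. Replacing $\hat G_1$ by $G_1$ changes it by $O(\epsilon/h)=o(1)$. The resulting matrix dominates a positive multiple of the Gram matrix of $1,t,\dots,t^R$ for the weight $(1-|t|)_+$, which is positive definite.

Each auction contributes with probability $O(h)$. By Bernstein's inequality, with probability at least $1-Ce^{-z}$, the matrix $\Gamma$ is within $O(\sqrt{z/(nh)})=o(1)$ of its mean. Thus $\|\Gamma^{-1}\|\lesssim1$.

In the same way, (11) bounds the mean and the fluctuation of $Z$:
$$\|Z\|\lesssim h^{R+1}+\epsilon\sqrt h+(\sigma(u_0)+h)\sqrt{\frac z{nh}}.$$
The middle term equals $h\sqrt{z/(nh)}$, so the last term absorbs it. Finally, $\operatorname{err}(u_0)\lesssim\|Z\|/h+|\beta|+h^R$, which gives the claim. ∎

## C PROOF OF PROPOSITION 2

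Write $G$ for the common bid distribution, and let $\epsilon=\log n/\sqrt n$. By (6), we have $n^{-1/2}\le h^{R+2+1/(2R)}$. Hence $\epsilon/h=o(h^{R+1})$ and $\epsilon=o(\bar h)$.

Cover $[0,1]$ by $O(1/\bar h)$ overlapping intervals of probability $4\bar h$, and apply Lemma 4 to each with confidence parameter $2\log^2n$. With probability at least $1-Ce^{-z}$, the difference $\hat G_1-G$ is $O(\epsilon)$ everywhere and has oscillation $O(\epsilon\sqrt{\bar h})$ on every interval of probability at most $2\bar h$. We condition on such a first half.

With $Q_0$ as in Appendix B, define
$$\Gamma=\frac1{nh\bar h}\sum_{\mathbf b}\zeta\,w\,\Phi\Phi^\top x,\qquad Z=\frac1{nh\bar h}\sum_{\mathbf b}\zeta\,w\,\Phi\,\big(p-xQ_0(\hat u_2)\big),$$
where the arguments are those in (7). When $\Gamma$ is invertible, $\hat Q-Q_0=\Phi^\top\Gamma^{-1}Z$.

A summand can be non-zero only if $|G(b_2)-u_0|\le2h$ and $|G(b_1)-G(b_2)|\le2\bar h$. This event has probability $O(h\bar h)$. By Bernstein's inequality and (6), with probability at least $1-Ce^{-z}$, both $\Gamma$ and $Z$ are within
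$$C\sqrt{\frac z{nh\bar h}}=Ch^{R+1}\sqrt{zm/n}=o(1)$$
of their means.

Replacing $\hat G_1$ by $G$ changes the factor $\zeta$ by $O(\epsilon/\sqrt{\bar h})$ and the other factors by $O(\epsilon/h)$. Since $\bar h\ge h^2$, it changes the means by $O(\epsilon/h)=o(h^{R+1})$. We may therefore compute the means with $G$.

With $G^{-1}$ applied coordinatewise, let
$$\bar x(u,t)=\int x\big(G^{-1}(t),G^{-1}(y)\big)\,\kappa(u,t,y)\,dy,$$
and define $\bar p$ in the same way. The variable $u$ enters only through $\kappa$, so both functions have $R$ bounded derivatives in $u$. Integrating them against $\bar h^{-1}\zeta((u-t)/\bar h)\,du$ therefore gives $\bar x(t,t)$ and $\bar p(t,t)$, up to $O(\bar h^R)=O(h^{R+1})$.

Both functions are continuous for $t\in U^+$, so Lemma 1(a) gives $\bar p(t,t)=Q(t)\bar x(t,t)$. As $Q-Q_0=O(h^{R+1})$ on the support of $w$, the mean of $Z$ is $O(h^{R+1})$. Moreover, $\bar x(t,t)\ge(c_1-c_2)t^{N-2}/L$, so $\|\Gamma^{-1}\|\lesssim1$ as in Appendix B. The bound $\operatorname{err}(u_0)\lesssim\|Z\|/h+h^R$ now gives (8). ∎

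## D PROOF OF PROPOSITION 3

For a function $\phi$ on $[\tau,1]$, let
$$\|\phi\|_h=\max_{0\le k\le R+1}h^k\|\phi^{(k)}\|_\infty,$$
and write $O_h(a)$ for a function of norm $O(a)$. The product and chain rules give three facts.

- The norm is submultiplicative up to a constant.
- If $\phi=O_h(1)$ and $\phi\gtrsim1$, then $1/\phi=O_h(1)$.
- If $\phi$ is supported in $[b_0-h,b_0+h]$, then $b\mapsto\int_\tau^b\phi$ has norm $O(h\|\phi\|_h)$.

Bounds in this norm are also preserved, up to constants, by composition with $G_1^{-1}$. Neither construction below changes anything on $(0,\tau]$. We distinguish two cases by means of a constant $A\ge1$, which is chosen in the second case.

**Case 1: $s\le Ah$.** Let
$$\delta(b)=\alpha h^{R+1}\psi\Big(\frac{b-b_0}h\Big),\qquad T(b)=b+\delta(b).$$
The map $T$ is an increasing diffeomorphism of $[0,1]$. Replace every bid $B_i$ by $T(B_i)$. This preserves independence and the distances $\|G_j-G_k\|_\infty$.

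The new densities satisfy $\tilde g_j\circ T=g_j/T'$. On $J$ they are uniformly Lipschitz and bounded above and below. They differ from $g_j$ by $O(\alpha h^R)$, and only on an interval of length $2h$. Bounding the divergence by the chi-square divergence gives $O(\alpha^2h^{2R+1})$. By (5), this is $O(\alpha^2A^2/m)$, which proves (P1).

Since $T$ preserves the order of the bids, $\tilde x_{ij}(T(b))=x_{ij}(b)$ and
$$\tilde p_{ij}(T(b))=p_{ij}(b)+\delta(b)\,\mathbb E[c_{K+1}]-\sum_Ec_{|E|+2}\,\bar G_E(b)\int_0^b\delta\,dG_{E^c},$$
where $K$ counts the entries of $B_{-ij}$ above $b$. The last sum is $O_h(\alpha h^{R+2})$. The factor $1/T'$ cancels from the ratio $\tilde\xi_i=\tilde P_i/\tilde X_i$, so
$$\tilde\xi_i\circ T-\xi_i=\mu_i\delta+O_h(\alpha h^{R+2}),\qquad \mu_i=\frac{\sum_{j\ne i}g_j\,\mathbb E[c_{K+1}]}{X_i}\ge1.$$
The function $\mu_i$ has $R+1$ bounded derivatives. Each $\tilde\xi_i$ is therefore strictly increasing, and Lemma 1(b) applies. For $i=1$ the left-hand side equals $q\circ G_1$. This gives (P2), and also (P3), because $\delta(b_0)=0$ and $\delta'(b_0)=\alpha h^R$.

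**Case 2: $s>Ah$.** In this case the hidden constants do not depend on $A$. Choose a rival $j$ with $|\theta_j-\xi_1|(b_0)\ge\sigma(u_0)/2$. Then $|D_{1j}(b_0)|\asymp s$. Replace $G_j$ by $G_j+\delta$, where
$$\delta(b)=\lambda\,\psi\Big(\frac{b-b_0}h\Big),\qquad \lambda=\frac{\alpha h^{R+2}}s\le\frac{\alpha h^{R+1}}A.$$
We have $|\delta|\le s/2$, $|\delta'|\lesssim\alpha h^R$ and $|\delta''|\lesssim\alpha$, so the required conditions on the bid distributions hold. By (5), the divergence is at most
$$\int\frac{\delta'^2}{g_j}\lesssim\frac{\lambda^2}h=\frac{\alpha^2h^{2R+3}}{s^2}=\frac{\alpha^2}m,$$
which proves (P1).

The ratio $P_j/X_j$ does not involve $G_j$, so it is unchanged. For $i\ne j$, formulas (2) and (3) give
$$\tilde X_i=X_i+\delta'x_{ij}+O_h(\lambda),\qquad \tilde\xi_i-\xi_i=\frac{\delta'D_{ij}+O_h(\lambda)}{\tilde X_i}.$$
Since $\|\delta'\|_h\lesssim\lambda/h\le\alpha h$, the function $\tilde X_i$ is bounded below, has a bounded derivative, and satisfies $1/\tilde X_i=O_h(1)$. Hence
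$$\|\tilde\xi_i-\xi_i\|_h\lesssim\lambda/h\ \text{ for every }i,\qquad \|\tilde G_j-G_j\|_h\lesssim\lambda.\tag{12}$$
In particular, $|\tilde\xi_i'-\xi_i'|\lesssim\lambda/h^2\le\alpha$. For small $\alpha$, every $\tilde\xi_i$ is strictly increasing, and Lemma 1(b) applies.

For bidder 1 we have a sharper bound. On the support of $\delta$, we have $|D_{1j}|\lesssim s$, and $h^k|D_{1j}^{(k)}|\lesssim h\le s$ for $1\le k\le R+1$. Therefore
$$\|\tilde\xi_1-\xi_1\|_h\lesssim\frac{\lambda s}h+\lambda\lesssim\alpha h^{R+1}.$$
As $G_1$ is unchanged, $q=(\tilde\xi_1-\xi_1)\circ G_1^{-1}$, and (P2) follows.

At the center,
$$(\tilde\xi_1-\xi_1)'(b_0)=\frac\lambda{h^2}\,\frac{D_{1j}(b_0)}{\tilde X_1(b_0)}+O(\lambda/h).$$
The first term has magnitude of order $\lambda s/h^2=\alpha h^R$, and the second is $O(\alpha h^R/A)$. We choose $A$ large enough for the first term to be at least twice the second. This gives the first part of (P3).

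Outside the support of $\delta$, only the integrals in (2) change, and they change by constants of size $O(\lambda h)$. There $|(\tilde\xi_1-\xi_1)'|\lesssim\lambda h\le\alpha h^{R+1}$, which gives the second part. ∎
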